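\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Opt}{\mathrm{OPT}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\cI}{\mathcal{I}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Exponential Cost of Graphical Dependencies:\\ Tight Prophet Inequalities for Bundles of Constant Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov Random Fields (MRFs) measure how far a distribution is from independence by one parameter, the maximum weighted degree $\Delta$. The first prophet inequality for MRFs lost a factor exponential in $\Delta$. This loss has since been reduced to $O(\Delta)$ for a single item, for XOS buyers, and for single-minded buyers with bundles of constant size. These results leave open whether an exponential loss is ever necessary for a problem that has a constant competitive ratio under independence.

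\medskip

We show that it is necessary as soon as buyers may choose among pairs of items. The optimal ratio for this problem is at most $3$ under independence, and we prove that it is $\Theta(e^{2\Delta})$ under MRFs. More generally, if every buyer lists at most $D$ bundles of at most $k$ items, for a constant $k\ge 2$, the optimal ratio is
\[
\Theta\big(\min\{e^{2\Delta},\; 1+\Delta+\log D\}\big).
\]
The tight lower bound uses large hyperedges, but a bound of $e^{\Omega(\Delta)}$ holds even for pairwise MRFs on graphs of degree $8$. We also show that the optimal selectability of single-item online contention resolution under MRFs is $\Theta(e^{-2\Delta})$. Finally, pairs are nearly the worst case: every downward-closed allocation problem with a constant-selectable online contention resolution scheme for independent buyers has ratio $O((1+\Delta)e^{2\Delta})$.
\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}

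Prophet inequalities compare an online allocation with the best allocation in hindsight, when the input is drawn from a known distribution. If the buyers are independent, constant ratios are known for many allocation problems. If they are arbitrarily correlated, no constant ratio is possible even for one item \cite{HK92}. It is therefore important to know how quickly these guarantees decay as dependence is introduced. This paper determines the rate of decay for combinatorial auctions with bundles of constant size.

\medskip
\noindent\textbf{Markov Random Fields.}
Cai and Oikonomou \cite{CO21} proposed to study such questions with Markov Random Fields (MRFs). The strength of dependence in an MRF is measured by its maximum weighted degree $\Delta$. Conditioning on the other buyers changes the probability of any one buyer's type by a factor of at most $e^{O(\Delta)}$. Consequently, arguments designed for independent buyers tend to survive with a loss of $e^{O(\Delta)}$, and \cite{CO21} obtained a single-item prophet inequality with this ratio.

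Livanos, Patton and Singla \cite{LPS24} asked whether the exponential is needed, and showed that the right ratio for one item is $\Theta(1+\Delta)$. They also showed that online contention resolution schemes (OCRSs), a standard tool for proving prophet inequalities, must lose $e^{\Omega(\Delta)}$. For one item, then, the exponential is a limitation of the tool and not of the problem. Gao, Gergatsouli, Patton and Singla \cite{GGPS25} asked in general when ratios linear in $\Delta$ can be achieved. They obtained such ratios for Steiner tree, for facility location, and for two allocation problems described next.

\medskip
\noindent\textbf{Online Combinatorial Auctions.}
Buyers arrive one at a time. Each presents a list of at most $D$ bundles, each of at most $k$ items, together with a value for every bundle. The seller may grant one of these bundles if its items are unsold, and wants to maximize the total value. With independent buyers the ratio is at most $k+1$, however long the lists are \cite{CCFPW23} (see also \cite{FGL15,DFKL20}).

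Under MRFs, two special cases are understood, both from \cite{GGPS25}. If buyers have choices but no complementarities ($k=1$, and more generally XOS valuations), the ratio is $O(1+\Delta)$. If they have complementarities but no choices ($D=1$), it is $O(k^2(\Delta+\log k))$. Both proofs extend the method of balanced prices \cite{DFKL20}, which under independence handles all $k$ and $D$ together. It is natural to expect a ratio linear in $\Delta$ for every constant $k$.

\subsection{Our Results and Techniques}

This expectation fails already for $k=2$. Let $\CR(k,D,\Delta)$ be the best competitive ratio achievable on all instances with bundles of size at most $k$, lists of length at most $D$, and types drawn from an MRF of maximum weighted degree at most $\Delta$. Our main theorem determines it for every constant $k\geq 2$.

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that, for all $k\ge2$, $D\ge1$ and $\Delta\ge0$,
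\[
c_1\cdot\min\{e^{2\Delta},\,1+\Delta+\log_2 D\}\;\le\;\CR(k,D,\Delta)\;\le\;c_2k\cdot\min\{e^{2\Delta},\,1+\Delta+\log_2 D\}.
\]
In particular, for bundles of size two and unrestricted lists, the optimal ratio is $\Theta(e^{2\Delta})$.
\end{theorem}

To our knowledge, this is the first prophet inequality problem shown to have a constant ratio under independence and a ratio superlinear in $\Delta$ under MRFs. It rules out any general theorem that converts balanced prices, or an OCRS for independent buyers, into a ratio polynomial in $\Delta$. We do not determine the optimal dependence on $k$.

\medskip
\noindent\textbf{Lower Bounds.}
The main part of Theorem~\ref{thm:main} is the following construction. It applies to randomized algorithms that know the MRF and have unlimited computation.

\begin{theorem}\label{thm:lower}
Let $T$ be an integer with $2\le T\le e^{2\Delta}$. There is an instance with maximum weighted degree at most $\Delta$ on which no online algorithm is better than $\frac{T}{16}$-competitive. Every buyer has two types, every list consists of at most $2^T$ pairs of items, and there are $\exp(O(T^4\log T))$ buyers and items.
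\end{theorem}

For $T=\lfloor e^{2\Delta}\rfloor$, the size of this instance is doubly exponential in $\Delta$. This cannot be avoided. With $m$ items and $k=2$ we may assume $D\le m^2$, so Theorem~\ref{thm:main} gives a ratio of $O(1+\Delta+\log m)$.

The MRF in Theorem~\ref{thm:lower} has large hyperedges, as the model of \cite{CO21,LPS24,GGPS25} permits. An exponential loss, with a smaller exponent, already occurs when all interactions are local.

\begin{theorem}\label{thm:local}
For bundles of size two and unrestricted lists, the optimal ratio is $\Omega(e^{\Delta/8})$ even over MRFs of maximum weighted degree at most $\Delta$ in which every edge has two vertices, every vertex has at most $8$ neighbors, and every variable takes at most $64$ values.
\end{theorem}

\medskip
\noindent\textbf{High-level Technique.}
Under arbitrary correlations, there is a familiar way to force a ratio of $\Omega(T)$. Demand arrives in $T$ stages. In each stage, values double and demand narrows to a random half of the items demanded in the previous stage. An MRF cannot imitate this directly. It can raise the probability that a given item is demanded by only $e^{O(\Delta)}$, which pays for $O(\Delta)$ halvings.

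We let the seller's own constraints do the narrowing. A buyer's list contains pairs for many possible outcomes of the halving process. Each pair consists of one of the contested items and one auxiliary item. The true outcome makes a $1/T$ fraction of the buyers likely to appear. We arrange that, among these buyers, all pairs meant for \emph{other} outcomes compete for a $2/T$ fraction of the auxiliary items. To serve many of these buyers, the seller has to use the pairs meant for the true outcome, and it then faces the original hard instance. In this way, changing each buyer's probability by a factor of about $T^2$ concentrates the useful demand by a factor of $2^T$.

The structure on the auxiliary items adapts the Ruzsa--Szemer\'edi graphs of Fischer et al.\ \cite{FLN02}, in the form used for streaming lower bounds \cite{GKK12,Kap13}. For Theorem~\ref{thm:local}, we make the MRF compute which buyers should appear, using a variant of von Neumann's reliable circuits \cite{vN56}.

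\medskip
\noindent\textbf{Algorithms.}
The two terms of the upper bound come from different algorithms.

\begin{theorem}\label{thm:upper}
Every instance with bundles of size at most $k$, lists of length at most $D$, and maximum weighted degree at most $\Delta$ admits
\begin{enumerate}
\item[(a)] a $\max\{4k,\sqrt{8k}\,e^{2\Delta}\}$-competitive online algorithm, and
\item[(b)] a $22k\,\big(2+\lceil\log_2(e^{4\Delta}D)\rceil\big)$-competitive online algorithm.
\end{enumerate}
\end{theorem}

The conditional probability of a type can vary by a factor of $e^{4\Delta}$, and discarding buyers until the rest are independent loses this whole factor. Part (a) loses only its square root. The reason is that the marginal probability of a type is within $e^{2\Delta}$ of one end of its range, and either end is enough to control conflicts. This algorithm uses the conditional probabilities of the MRF, and we make no claim about its running time.

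Part (b) uses doubling prices with random acceptance, an idea of Krysta and V\"ocking \cite{KV12}. The new ingredient is a choice of starting prices, obtained from a linear program, after which only $O(1+\Delta+\log D)$ doublings per item matter. It needs only $\Delta$ and the vertex potentials, and not the edges of the MRF. For single-minded buyers it improves the ratio $O(k^2(\Delta+\log k))$ of \cite{GGPS25} to $O(k(1+\Delta))$.

\medskip
\noindent\textbf{Contention Resolution.}
Livanos, Patton and Singla \cite{LPS24} placed the optimal selectability of a single-item OCRS between $1/(1+e^{4\Delta})$ and $4e^{-\Delta}$. We close this gap.

\begin{theorem}\label{thm:ocrs}
For a single item, every MRF of maximum weighted degree at most $\Delta$ has a $\frac14e^{-2\Delta}$-selectable OCRS. For every $\Delta\ge0$, some such MRF has no $c$-selectable OCRS with $c>\frac92e^{-2\Delta}$.
\end{theorem}

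Thus the loss that contention resolution suffers for one item is, up to a constant factor, the loss that every algorithm suffers for pairs. Our last result shows that no problem amenable to contention resolution is much worse.

\begin{theorem}\label{thm:general}
Suppose the accepted bids must lie in a downward-closed family that has a $c$-selectable OCRS for independent buyers (Definition~\ref{def:ocrs}). Then, under any MRF of maximum weighted degree at most $\Delta$, there is an online algorithm with competitive ratio $O\big(\frac{\log(2/c)}{c}\,(1+\Delta)\,e^{2\Delta}\big)$.
\end{theorem}

\subsection{Further Related Work}

\noindent\textbf{Other Models of Dependence.}
Prophet inequalities have been studied under linear correlations \cite{ISW20} and pairwise independence \cite{CGLW21}, and contention resolution under general correlations \cite{Dug20}. If buyers arrive in uniformly random order, a ratio of $O(k)$ is possible with no distributional assumption \cite{KRTV13}. Our lower bounds therefore rely on a fixed arrival order, as do those of \cite{LPS24}.

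\medskip
\noindent\textbf{Hard Instances.}
The earlier lower bounds for online algorithms under MRFs encode a Markov chain in the field \cite{LPS24,GGPS25}, and give ratios at most linear in $\Delta$. Our sequence of nested halves follows a standard pattern in online lower bounds (see, e.g., \cite{ANR95}). The property we need from the auxiliary items is close to that of the matching contractors of Assadi et al.\ \cite{ABLLW25}, which were introduced for the communication complexity of load balancing.

\section{Model and a Mixture Lemma}\label{sec:model}

This section defines the model and gives a simple way to build MRFs with a prescribed degree.

\subsection{Markov Random Fields}

\begin{definition}
An \emph{MRF} is given by finite sets $\Omega_1,\dots,\Omega_n$, a set of hyperedges $E\subseteq2^{[n]}$, and potentials $\psi_i:\Omega_i\to\R$ for $i\in[n]$ and $\psi_A:\prod_{i\in A}\Omega_i\to\R$ for $A\in E$. A sample $\bt=(t_1,\dots,t_n)$ has the law
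\[
\Pr[\bt=\bs]\;\propto\;\exp\Big(\sum_{i\in[n]}\psi_i(s_i)+\sum_{A\in E}\psi_A(\bs_A)\Big).
\]
The \emph{maximum weighted degree} of the MRF is $\max_i\max_{\bs}\big|\sum_{A\ni i}\psi_A(\bs_A)\big|$.
\end{definition}

We regard the sets $\Omega_i$ as disjoint, and write $\Gamma:=e^{4\Delta}$. For a type $s\in\Omega_i$, let
\[
q_s:=\Pr[t_i=s],\qquad p_s:=\Pr[t_i=s\mid \bt_{<i}],\qquad a_s:=e^{-2\Delta}\cdot\frac{e^{\psi_i(s)}}{\sum_{s'\in\Omega_i}e^{\psi_i(s')}}.
\]
Here $p_s$ is a function of $\bt_{<i}$, with mean $q_s$. Our upper bounds use only the following standard property (cf.\ \cite{CO21}).

\begin{lemma}\label{lem:range}
If the maximum weighted degree is at most $\Delta$, then $a_s\le p_s\le\Gamma a_s$ for every type $s$.
\end{lemma}
\begin{proof}
Given $\bt_{-i}$, the probability of $s$ is proportional to $e^{\psi_i(s)+h(s)}$ for a function $h$ with $|h|\le\Delta$. Removing $h$ changes the numerator and the normalizing sum by a factor of at most $e^{\Delta}$ each. So this probability lies in $[a_s,\Gamma a_s]$, and $p_s$ is an average of such probabilities.
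\end{proof}

\subsection{Online Allocation Model}

There is a finite set of items, and buyers $1,\dots,n$ arrive in this order. Their types $\bt$ are drawn from a known MRF. Each type $s$ has a list $L_s$ of at most $D$ \emph{bids}. A bid $\beta$ consists of a bundle $S_\beta$ of at most $k$ items and a value $w_\beta\ge0$. Bids of different types are regarded as distinct, and we write $\beta\ni j$ if $j\in S_\beta$.

When buyer $i$ arrives, the algorithm sees $t_i$ and irrevocably accepts at most one bid from $L_{t_i}$. The accepted bundles must be disjoint. We fix, for each $\bt$, a feasible set of bids $O(\bt)$ of maximum total value, and let $\Opt$ be its expected value. An algorithm is \emph{$\alpha$-competitive} if the expected value of its accepted bids is at least $\Opt/\alpha$.

\subsection{Mixtures of Product Distributions}

The next lemma lets us use a hidden variable with any number of values, provided that it has a bounded effect on each buyer.

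\begin{lemma}\label{lem:mixture}
Let $\bt\in\{-1,1\}^n$ have independent coordinates conditional on a random variable $b$. Suppose that for some $\nu>0$,
\[
\nu\;\le\;\frac{\Pr[t_i=1\mid b]}{\Pr[t_i=-1\mid b]}\;\le\; e^{4\Delta}\nu\qquad\text{for all $i$ and $b$.}
\]
Then $\bt$ is a sample from an MRF of maximum weighted degree at most $\Delta$.
\end{lemma}
\begin{proof}
Expand $\ln\Pr[\bt=\bs]=\sum_{A\subseteq[n]}c_A\prod_{j\in A}s_j$, and let $F_i(\bs):=\sum_{A\ni i}c_A\prod_{j\in A\setminus\{i\}}s_j$. Then $2F_i(\bs)$ is the logarithm of the odds of $t_i=1$ given $\bt_{-i}=\bs_{-i}$. The probability $\Pr[t_i=1\mid\bt_{-i}]$ is an average of the numbers $\Pr[t_i=1\mid b]$, so these odds lie in $[\nu,e^{4\Delta}\nu]$. Hence $|F_i-\mu|\le\Delta$, where $\mu:=\frac12\ln\nu+\Delta$.

Take the vertex potentials $\psi_i(s_i)=\mu s_i$. Take the hyperedge potentials $\psi_{\{i\}}(s_i)=(c_{\{i\}}-\mu)s_i$, and $\psi_A(\bs_A)=c_A\prod_{j\in A}s_j$ for $|A|\ge2$. These define the law of $\bt$, and $\sum_{A\ni i}\psi_A(\bs_A)=s_i(F_i(\bs)-\mu)$.
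\end{proof}

Hyperedges of size one are not essential here. Each can be replaced by an edge to a new vertex with a single state. That vertex has weighted degree $|c_{\{i\}}-\mu|\le\Delta$, because $c_{\{i\}}$ is the average of $F_i$ over the cube.

\section{Hardness for Pairs of Items}\label{sec:lower}

Fix an integer $T\ge2$. We build the structure on the auxiliary items first, and then the instance.

\subsection{Matchings That Crowd Each Other Out}

\begin{lemma}\label{lem:gadget}
There are sets $Y$ and $X$ with $|Y|=N=\exp(O(T^4\log T))$ and $|X|=TN$ such that the following holds. For every binary string $h$ of length at most $T$, there are a set $U_h\subseteq X$, a bijection $\lambda_h:U_h\to Y$, and a set $Z_h\subseteq Y$ of size $2N/T$. For all distinct strings $h,h'$ of the same length,
\begin{equation}\label{eq:crowd}
\lambda_{h'}(U_h\cap U_{h'})\subseteq Z_h.
\end{equation}
\end{lemma}

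In words, $\lambda_h$ matches $U_h$ perfectly to $Y$, while all the other matchings together send $U_h$ into one small part of $Y$.

\begin{proof}
Choose a prime $p$ with $T^2\le p\le2T^2$. For a string $h$, let $C_h\subseteq\mathbb{F}_p^2$ be the graph of the polynomial $u\mapsto\sum_j h_j u^{j-1}$. Then $|C_h|=p$. Distinct strings of the same length give distinct polynomials of degree less than $T$, so $|C_h\cap C_{h'}|\le T-1$.

Let $Y$ be the set of vectors with coordinates indexed by $\mathbb{F}_p^2$ and entries in $\mathbb{Z}_{Tp}$, so that $N=(Tp)^{p^2}$. For $y\in Y$, let $\langle y,h\rangle\in\{0,\dots,Tp-1\}$ be the sum, modulo $Tp$, of the coordinates of $y$ in $C_h$. For fixed $h$, this takes every value equally often. Define $X:=Y\times\{0,\dots,T-1\}$ and
\[
U_h:=\{(y,r):\langle y,h\rangle<p\},\qquad \lambda_h(y,r):=y+r\cdot\ind_{C_h},\qquad Z_h:=\{y:\langle y,h\rangle<2p\}.
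\]
Then $|U_h|=N$ and $|Z_h|=2N/T$. For $(y,r)\in U_h$ we have $\langle\lambda_h(y,r),h\rangle=\langle y,h\rangle+rp$. This number determines $r$, and then $\lambda_h(y,r)$ determines $y$. So $\lambda_h$ is injective, and hence a bijection. Finally, if $(y,r)\in U_h\cap U_{h'}$, then
\[
\langle\lambda_{h'}(y,r),h\rangle=\langle y,h\rangle+r\,|C_h\cap C_{h'}|<p+(T-1)^2<2p. \qedhere
\]
\end{proof}

\subsection{Every algorithm is \texorpdfstring{$\Omega(e^{2\Delta})$}{Omega(exp(2 Delta))}-competitive}\label{sec:instance}

\noindent\textbf{Items and Buyers.}
There are $M:=2^TN$ \emph{shared} items, indexed by $\{0,1\}^T\times[N]$. For a string $h$ of length $\ell$, let $V_h$ be the set of shared items $(z,u)$ such that $h$ is a prefix of $z$. Its size is $N_\ell:=2^{-\ell}M$.

The buyers arrive in stages $\ell=1,\dots,T$, in any fixed order within a stage. For stage $\ell$, take $2^{T-\ell}$ fresh disjoint copies of the structure in Lemma~\ref{lem:gadget}. The copies of $X$ are the $TN_\ell$ buyers of the stage, and the copies of $Y$ are its $N_\ell$ \emph{local} items. For $h\in\{0,1\}^\ell$, we now write $U_h$, $Z_h$ and $\lambda_h$ for the unions over these copies. Thus $|U_h|=N_\ell$, $|Z_h|=2N_\ell/T$, and \eqref{eq:crowd} still holds. Fix any bijection $\varphi_h:U_h\to V_h$.

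\medskip
\noindent\textbf{Bids.}
A buyer is either active or inactive, and an inactive buyer has an empty list. An active buyer $i$ of stage $\ell$ has one bid for every $h\in\{0,1\}^\ell$ with $i\in U_h$. This bid has \emph{label} $h$, bundle $\{\lambda_h(i),\varphi_h(i)\}$, and value $2^\ell$. So every list has at most $2^T$ bids.

\medskip
\noindent\textbf{Distribution.}
Let $b\in\{0,1\}^T$ be a uniformly random hidden string. A buyer of stage $\ell$ is \emph{favored} if she belongs to $U_{b_{\le\ell}}$. We will use two different distributions of types, so we isolate the properties that the analysis needs.

\begin{lemma}\label{lem:hard}
Suppose that the joint law of $b$ and the types satisfies the following.
\begin{enumerate}
\item[(i)] Given $b$, each favored buyer is active with probability at least $1/2$.
\item[(ii)] Given $b$, each other buyer is active with probability at most $1/T^2$.
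\item[(iii)] For each $\ell$, the vector of types in stages $1,\dots,\ell$ is independent of $b_{>\ell}$ given $b_{\le\ell}$.
\end{enumerate}
Then $\Opt\ge TM/4$, and every online algorithm has expected value at most $4M$.
\end{lemma}

\begin{proof}
We first exhibit a good allocation for each $b$. Let $W_\ell:=V_{b_{\le\ell}}\setminus V_{b_{\le\ell+1}}$ for $\ell<T$, and let $W_T:=V_b$. These sets are disjoint, and $|W_\ell|\ge N_\ell/2$. In stage $\ell$, with $h=b_{\le\ell}$, accept the bid labeled $h$ of every active buyer $i\in U_h$ with $\varphi_h(i)\in W_\ell$. The bundles are disjoint because $\lambda_h$ and $\varphi_h$ are injective. By (i), each stage contributes at least $2^\ell\cdot N_\ell/4=M/4$ in expectation. Hence $\Opt\ge TM/4$.

Now fix an online algorithm. We divide the bids that it accepts in stage $\ell$ into three classes.

\medskip
\noindent\textbf{Buyers Who Are Not Favored.}
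By (ii), the expected number of such buyers who are active is at most $TN_\ell/T^2$. They contribute at most $2^\ell N_\ell/T=M/T$ per stage, and at most $M$ in total.

\medskip
\noindent\textbf{Favored Buyers, Label Different from $b_{\le\ell}$.}
By \eqref{eq:crowd}, each such bid contains a local item from $Z_{b_{\le\ell}}$. So at most $2N_\ell/T$ of them are accepted. They contribute at most $2M/T$ per stage, and at most $2M$ in total.

\medskip
\noindent\textbf{Label Equal to $b_{\le\ell}$.}
We charge each such bid to its shared item. Fix a shared item $(z,u)$, and let $E_\ell$ be the event that it is sold in stage $\ell$. A bid labeled $b_{\le\ell}$ can contain this item only if $b_{\le\ell}=z_{\le\ell}$. The event $E_\ell$ is determined by the types in stages $1,\dots,\ell$ and the algorithm's coins. Using (iii) for the second equality, the expected charge to the item is at most
\begin{equation}\label{eq:martingale}
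\sum_{\ell=1}^T2^\ell\Pr[E_\ell,\ b_{\le\ell}=z_{\le\ell}]
=\sum_{\ell=1}^T\Pr[E_\ell\mid b_{\le\ell}=z_{\le\ell}]
=\sum_{\ell=1}^T\Pr[E_\ell\mid b=z]\;\le\;1.
\end{equation}
The last step holds because the events $E_\ell$ are disjoint. There are $M$ shared items, so this class contributes at most $M$.

\medskip
Adding the three classes gives $4M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $b$, activate the buyers independently. A favored buyer is active with probability $1/2$, and any other buyer with probability $1/(1+e^{4\Delta})\le1/T^2$. The corresponding odds are $1$ and $e^{-4\Delta}$. By Lemma~\ref{lem:mixture}, the types form an MRF of maximum weighted degree at most $\Delta$. Properties (i)--(iii) hold by construction, so Lemma~\ref{lem:hard} gives the ratio $T/16$. There are at most $2M$ items and $TM$ buyers.
\end{proof}

\begin{remark}
Large supply does not help. Suppose every item has $B$ copies, and replace every buyer by $B$ buyers with the same list, activated independently given $b$. Each count in the proof is multiplied by $B$, with $E_\ell$ replaced by the number of copies sold in stage $\ell$, and the ratio is unchanged. The same proof also applies to algorithms that accept bids fractionally.
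\end{remark}

\subsection{Pairwise MRFs of Bounded Degree}

To remove the large hyperedges, we compute each buyer's status from $b$ inside the MRF.

\begin{definition}
An \emph{$\varepsilon$-noisy network} is a directed acyclic graph in which every node has a state and a one-bit output. The state and output of a source are an input bit. The state of any other node has one bit per incoming wire. This bit is the output of the wire's tail, flipped independently with probability $\varepsilon$. The node's output is a fixed function of its state.
\end{definition}

The proof of the next lemma is an induction on circuit depth, and appears in Appendix~\ref{apx:network}.

\begin{lemma}\label{lem:network}
Let $f_1,\dots,f_n:\{0,1\}^T\to\{0,1\}$ and $\varepsilon=1/(3(T+4)^2)$. There is an $\varepsilon$-noisy network with sources $b_1,\dots,b_T$, in-degree at most $6$ and total degree at most $8$, that has distinct nodes $v_1,\dots,v_n$ with the following properties. For every input $b$, the output of $v_i$ differs from $f_i(b)$ with probability at most $\varepsilon$. If $f_i$ depends only on $b_{\le\ell}$ for some $\ell\ge1$, then $v_i$ is not reachable from $b_{\ell+1},\dots,b_T$.
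\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $T:=\lfloor e^{\Delta/8}/\sqrt3\rfloor-4$. We may assume $T\ge2$, since otherwise $\Delta$ is bounded and there is nothing to prove. Take the buyers and items of Section~\ref{sec:instance}. Apply Lemma~\ref{lem:network}, where $f_i(b)$ indicates whether buyer $i$ is favored, and let the sources be independent uniform bits.

The probability of a configuration of states is proportional to a product over the wires, where a wire contributes $\varepsilon$ if it flipped and $1-\varepsilon$ otherwise. So the states form a pairwise MRF with edge potentials $\pm\frac12\ln\frac{1-\varepsilon}{\varepsilon}$. Every variable takes at most $2^6$ values. The maximum weighted degree is at most $4\ln(1/\varepsilon)\le\Delta$.

The type of buyer $i$ is the state of $v_i$, and she is active if its output is $1$. Every other node becomes a buyer with an empty list who arrives after stage $T$. Properties (i) and (ii) of Lemma~\ref{lem:hard} hold because $\varepsilon\le1/T^2$. Property (iii) holds because the types in stages $1,\dots,\ell$ are functions of $b_{\le\ell}$ and the noise on the wires. The ratio is therefore at least $T/16=\Omega(e^{\Delta/8})$.
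\end{proof}

\section{Matching Upper Bounds}\label{sec:upper}

We now prove the two parts of Theorem~\ref{thm:upper}, and then deduce Theorem~\ref{thm:main}.

\subsection{An \texorpdfstring{$O(k+\sqrt{k}\,e^{2\Delta})$}{O(k + sqrt(k) exp(2 Delta))}-competitive Algorithm}

Part (a) follows from an online rounding lemma.

\begin{lemma}\label{lem:round}
Let $x\ge0$ satisfy $\sum_{\beta\in L_s}x_\beta\le q_s$ for every type $s$, and $\sum_{\beta\ni j}x_\beta\le1$ for every item $j$. Let $\eta:=\min\{1/(2k),\,1/\sqrt{2k\Gamma}\}$. There is an online algorithm that accepts every bid $\beta$ with probability at least $\eta x_\beta/2$.
\end{lemma}
\begin{proof}
Call a type $s$ \emph{steady} if $a_s\ge\eta q_s$. By Lemma~\ref{lem:range}, a steady type always has $p_s\ge\eta q_s$, and any other type always has $p_s\le\Gamma\eta q_s$.

When a buyer of type $s$ arrives, the algorithm \emph{proposes} at most one bid from $L_s$. It proposes $\beta$ with probability $\eta x_\beta/p_s$ if $s$ is steady, and with probability $\eta x_\beta/q_s$ otherwise. In both cases these probabilities sum to at most $1$. A proposed bid is accepted if its items are unsold.

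Condition on everything that happened before this buyer arrived. The probability that she has type $s$ and $\beta$ is proposed is then $\eta x_\beta$ if $s$ is steady, and $\eta x_\beta\,p_s/q_s$ otherwise. So every bid is proposed with overall probability exactly $\eta x_\beta$. Let $B_\beta$ be the event that some earlier proposal meets $S_\beta$. A union bound gives $\Pr[B_\beta]\le k\eta$. Therefore
\[
\Pr[\beta\text{ is proposed and }B_\beta]\;\le\;
\begin{cases}
\eta x_\beta\cdot k\eta&\text{if $s$ is steady,}\\
\eta x_\beta\cdot\Gamma\eta\cdot k\eta&\text{otherwise.}
\end{cases}
\]
Both bounds are at most $\eta x_\beta/2$ by the choice of $\eta$. A proposed bid is accepted whenever $B_\beta$ fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Apply Lemma~\ref{lem:round} with $x_\beta:=\Pr[\beta\in O(\bt)]$. Since $\sum_\beta w_\beta x_\beta=\Opt$, the ratio is at most $2/\eta=\max\{4k,\sqrt{8k}\,e^{2\Delta}\}$.
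\end{proof}

\subsection{An \texorpdfstring{$O(k(1+\Delta+\log D))$}{O(k(1 + Delta + log D))}-competitive Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Consider the linear program in which each type is present only with its guaranteed probability $a_s$:
\[
V:=\max\Big\{\sum_\beta w_\beta x_\beta\;:\;x\ge0,\quad\sum_{\beta\in L_s}x_\beta\le a_s\ \ \forall s,\quad\sum_{\beta\ni j}x_\beta\le1\ \ \forall j\Big\}.
\]
Let $x$ be optimal. By duality, there are $\sigma_s,\tau_j\ge0$ with
\begin{equation}\label{eq:dual}
\sum_sa_s\sigma_s+\sum_j\tau_j=V\qquad\text{and}\qquad w_\beta\le\sigma_s+\sum_{j\in S_\beta}\tau_j\quad\text{for all }s\text{ and }\beta\in L_s.
\end{equation}
For each item $j$, define
\[
d_j:=\sum_s\ \sum_{\beta\in L_s:\,\beta\ni j}\big(w_\beta x_\beta+\Gamma a_s\sigma_s\big).
\]
Then $\sum_jd_j\le kV+kD\Gamma V\le2k\Gamma DV$. Set $K:=2+\lceil\log_2(\Gamma D)\rceil$ and $\delta:=1/(2kK)$.

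\medskip
\noindent\textbf{The Algorithm.}
The price of item $j$ starts at $d_j/(16k\Gamma D)$, so the starting prices sum to at most $V/8$. A bid is \emph{available} if none of its items has been sold. The \emph{surplus} of a type is the largest difference between the value and the total price of an available bid in its list, or $0$ if no such difference is positive. An arriving buyer with positive surplus \emph{requests} a bid that attains it. The prices of the requested items are doubled, and the request is accepted with probability $\delta$, using a fresh coin.

Let $U$ be the expected total surplus of the buyers when they arrive. Let $P_j$ be the expected sum of the prices of item $j$ over all requests containing it, each taken before doubling. Let $P:=\sum_jP_j$. The expected value of all requests is $U+P$, so the algorithm earns $\delta(U+P)$. Let $\pi_j$ be the final price of $j$. Each doubling adds the current price, so
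\begin{equation}\label{eq:final}
\E\Big[\sum_j\pi_j\Big]\le P+V/8.
\end{equation}

For a bid $\beta$ of any type in $\Omega_i$, let $A_\beta$ indicate that $\beta$ is available just before buyer $i$ arrives. Prices only increase. Hence, at that time, the surplus of type $s$ is at least
\begin{equation}\label{eq:surplus}
w_\beta A_\beta-\sum_{j\in S_\beta}\pi_j\qquad\text{for every }\beta\in L_s.
\end{equation}

\begin{claim}\label{clm:avail}
Let $z_\beta\ge0$ be functions of $\bt$ such that $\sum_{\beta\ni j}z_\beta\le d_j$ always holds, for every item $j$. Then $\sum_\beta\E[z_\beta A_\beta]\ge\frac12\sum_\beta\E[z_\beta]-P$.
\end{claim}
\begin{proof}
Let $z(j):=\sum_{\beta\ni j}z_\beta$. Call the first $K$ requests containing $j$ \emph{early}, and the others \emph{late}. Given $\bt$, item $j$ is sold in an early request with probability at most $\delta K$. At a late request, its price is at least $2^Kd_j/(16k\Gamma D)\ge d_j/(4k)\ge\delta d_j$. Therefore
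\[
d_j\cdot\Pr[j\text{ is sold in a late request}]=\delta d_j\cdot\E[\text{number of late requests for }j]\le P_j.
\]
Together these give $\E[z(j)\cdot\ind_{j\text{ is sold}}]\le\delta K\,\E[z(j)]+P_j$. An unavailable bid contains a sold item, and every bid has at most $k$ items. So
\[
\sum_\beta\E[z_\beta(1-A_\beta)]\le\sum_j\E[z(j)\cdot\ind_{j\text{ is sold}}]\le k\delta K\sum_\beta\E[z_\beta]+P,
\]
and $k\delta K=1/2$.
\end{proof}

\noindent\textbf{Comparison with the Linear Program.}
Whatever has happened earlier, type $s$ appears with probability $p_s\ge a_s\ge\sum_{\beta\in L_s}x_\beta$. Surpluses are nonnegative, so \eqref{eq:surplus} gives
\[
U\ge\sum_\beta x_\beta\,\E\Big[w_\beta A_\beta-\sum_{j\in S_\beta}\pi_j\Big]\ge\sum_\beta\E[w_\beta x_\beta A_\beta]-\E\Big[\sum_j\pi_j\Big].
\]
Applying Claim~\ref{clm:avail} with $z_\beta=w_\beta x_\beta$, and then \eqref{eq:final}, we obtain
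\begin{equation}\label{eq:lp}
U+2P\ge 3V/8.
\end{equation}

\noindent\textbf{Comparison with the Prophet.}
For $s\in\Omega_i$ and $\beta\in L_s$, let
\[
u_\beta:=\min\{w_\beta,\sigma_s\}\cdot\ind_{\beta\in O(\bt)}\qquad\text{and}\qquad z_\beta:=\E[u_\beta\mid\bt_{<i}].
\]
The bundles in $O(\bt)$ are disjoint, so \eqref{eq:dual} gives $\sum_\beta\E[z_\beta]\ge\Opt-\sum_j\tau_j\ge\Opt-V$. Also $z_\beta\le p_s\sigma_s\le\Gamma a_s\sigma_s$, so Claim~\ref{clm:avail} applies to $z$. The indicator $A_\beta$ is determined by $\bt_{<i}$ and by coins independent of $\bt$, and hence $\E[u_\beta A_\beta]=\E[z_\beta A_\beta]$. Using \eqref{eq:surplus} for the bids in $O(\bt)$, we get
\[
U\ge\sum_\beta\E[u_\beta A_\beta]-\E\Big[\sum_j\pi_j\Big]\ge\frac{\Opt-V}{2}-2P-\frac V8.
\]
With \eqref{eq:lp}, this yields
\[
\Opt\le2(U+2P)+\tfrac54V\le\tfrac{16}{3}(U+2P)\le11(U+P).
\]
The algorithm earns $\delta(U+P)$, so its ratio is at most $11/\delta=22kK$.
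\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is the smaller of the two bounds in Theorem~\ref{thm:upper}. For the lower bound, let $T:=\lfloor\min\{e^{2\Delta},\log_2D\}\rfloor$. The ratio is always at least $1$. It is at least $T/16$ by Theorem~\ref{thm:lower} (trivially so if $T<2$). It is also $\Omega(\Delta)$ already for one item and $D=1$ \cite{LPS24}; Appendix~\ref{apx:linear} gives a short proof. Since $\min\{e^{2\Delta},1+\Delta+\log_2D\}\le2+\Delta+T$, these three bounds imply the theorem.
\end{proof}

\section{Online Contention Resolution Schemes}\label{sec:ocrs}

We first determine the optimal selectability for one item. We then show how to use any scheme designed for independent buyers under an MRF.

\subsection{The optimal selectability is \texorpdfstring{$\Theta(e^{-2\Delta})$}{Theta(exp(-2 Delta))}}

In the single-item problem of \cite{LPS24}, the type of each element determines whether it is active. The marginal probabilities $x_i$ of being active satisfy $\sum_ix_i\le1$. An OCRS knows the MRF, sees the types in order, and selects at most one active element. It is \emph{$c$-selectable} if it selects every $i$ with probability at least $cx_i$.

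\begin{proof}[Proof of Theorem~\ref{thm:ocrs}]
Give every active type $s$ a single bid $\beta$ for the item, and set $x_\beta=q_s$. Lemma~\ref{lem:round} with $k=1$ gives selectability $\eta/2\ge\frac14e^{-2\Delta}$.

For the converse, let $\theta:=e^{2\Delta}$ and take $n\ge\theta$ elements. A hidden state is high with probability $1/\theta$, and low otherwise. Given the state, the elements are active independently, with odds $\theta/(2n)$ if it is high and $1/(2\theta n)$ if it is low. By Lemma~\ref{lem:mixture}, this is an MRF of maximum weighted degree at most $\Delta$. An event with odds $o\le1/2$ has probability between $2o/3$ and $o$, so
\[
\frac13\le\sum_ix_i\le\frac12+\frac1{2\theta}\le1.
\]
The probability that some element is active is at most $1/\theta+1/(2\theta)$. A $c$-selectable scheme therefore has $c/3\le3/(2\theta)$.
\end{proof}

\subsection{General Feasibility Constraints}

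We now replace disjointness of bundles by an arbitrary downward-closed family $\cI$ of sets of bids, each containing at most one bid per buyer. The set $O(\bt)$ and the value $\Opt$ are defined with respect to $\cI$.

\begin{definition}\label{def:ocrs}
The family $\cI$ has a \emph{$c$-selectable OCRS for independent buyers} if the following holds for every $x$ in the convex hull of the indicator vectors of $\cI$. Suppose that each buyer independently presents at most one of her bids, presenting $\beta$ with probability $x_\beta$. Then some online algorithm selects a set of presented bids that lies in $\cI$ and contains each $\beta$ with probability at least $cx_\beta$.
\end{definition}

This is the batched form of the definition in \cite{FSZ16}. For example, $k$-matchoids have such schemes with $c=1/(k+1)$ \cite{MNV26}.

Our plan is to add fake bids to the real ones until the input is independent, and then run the scheme. The difficulty is that the scheme might reject a bid exactly when it is likely to be real. We prevent this by resampling most of the input, and use the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen. We state it in its two-function form, which follows from their theorem for the resampling operator by the reverse H\"older inequality.

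\begin{lemma}[\cite{MOS13}]\label{lem:mos}
Let $X$ be a random vector with independent, finitely supported coordinates. Obtain $Y$ by keeping each coordinate independently with probability $\rho$ and resampling it otherwise. If $\alpha,\alpha'\in(0,1)$ and $\rho\le(1-\alpha)(1-\alpha')$, then for all nonnegative functions $f$ and $g$,
\[
\E[f(X)g(Y)]\ge\E[f(X)^{\alpha}]^{1/\alpha}\cdot\E[g(Y)^{\alpha'}]^{1/\alpha'}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $x_\beta:=\Pr[\beta\in O(\bt)]$. For $\beta\in L_s$, let $y_\beta:=x_\beta\min\{1,p_s/q_s\}$. We have
\begin{equation}\label{eq:mean}
\E[y_\beta]\ge e^{-2\Delta}x_\beta.
\end{equation}
Indeed, this is immediate from Lemma~\ref{lem:range} if $a_s\ge e^{-2\Delta}q_s$. Otherwise $p_s/q_s\le e^{2\Delta}$ always, so $\min\{1,p_s/q_s\}\ge e^{-2\Delta}p_s/q_s$, and $p_s/q_s$ has mean $1$.

When buyer $i$ arrives with type $s$, propose at most one bid, choosing $\beta\in L_s$ with probability $y_\beta/p_s$. These probabilities sum to at most $1$, as $y_\beta/p_s\le x_\beta/q_s$. If a bid is proposed, let $X_i$ be that bid. If none is, let $X_i$ be a fake copy of $\beta$ with probability $(x_\beta-y_\beta)/(1-\sum_{\beta'}y_{\beta'})$, where $\beta$ and $\beta'$ range over the bids of all types in $\Omega_i$. With the remaining probability, let $X_i$ be empty. Given the entire past, $X_i=\beta$ with probability exactly $x_\beta$. So $X_1,\dots,X_n$ are independent.

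Define $\alpha$, $\alpha'$ and $\rho$ by
\[
1-\alpha=\frac1{2+2\Delta},\qquad1-\alpha'=\frac1{2+\ln(1/c)},\qquad\rho=(1-\alpha)(1-\alpha').
\]
Obtain $Y$ from $X$ online as in Lemma~\ref{lem:mos}, and feed $Y$ to the OCRS for $x$. Accept a bid if it was proposed, its coordinate was kept, and the OCRS selects it. The accepted set is feasible because $\cI$ is downward-closed.

Fix a bid $\beta$ of buyer $i$ with $x_\beta>0$. Let $g(Y_{<i})$ be the probability that the OCRS selects $\beta$, given $Y_{<i}$ and $Y_i=\beta$. Let $f(X_{<i}):=\E[y_\beta/x_\beta\mid X_{<i}]$. Both functions take values in $[0,1]$. We have $\E[g]\ge c$, and $\E[f]\ge e^{-2\Delta}$ by \eqref{eq:mean}. Given $X_{<i}$, the vectors $Y_{<i}$ and $\bt_{<i}$ are independent. Using Lemma~\ref{lem:mos}, together with $f^\alpha\ge f$ and $g^{\alpha'}\ge g$, we obtain
\[
\Pr[\beta\text{ is accepted}]=\rho\,\E[y_\beta\,g(Y_{<i})]=\rho x_\beta\,\E[f(X_{<i})g(Y_{<i})]\ge\rho x_\beta\,e^{-2\Delta/\alpha}\,c^{1/\alpha'}.
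\]
Finally, $1/\alpha=1+1/(1+2\Delta)$ and $1/\alpha'=1+1/(1+\ln(1/c))$. So the right-hand side is at least $\rho\,c\,e^{-2\Delta-2}x_\beta$, and the competitive ratio is at most $e^{2\Delta+2}/(\rho c)$.
\end{proof}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:network}}\label{apx:network}

Take a layered Boolean circuit with fan-in and fan-out at most two, whose layer $0$ consists of the inputs and whose last layer has a separate gate for each $f_i$. Such a circuit is obtained by duplicating the inputs with identity gates, evaluating a formula for each $f_i$, and padding with identity gates. If $f_i$ depends only on $b_{\le\ell}$, we use a formula in those variables only.

We construct networks $G_0,G_1,\dots$, each with $T$ sources. The network $G_d$ has a designated node for every gate in layer $d$. This node has no outgoing wires, and on every input it outputs the value of its gate with error probability at most $\varepsilon$. The network $G_0$ consists of the sources alone.

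To build $G_d$, take three disjoint copies of $G_{d-1}$ and $T$ new sources. Wire the $j$-th new source to the $j$-th former source of each copy, which now outputs the bit it receives. For each gate in layer $d$, add a node with wires from the designated nodes of the gate's predecessors in all three copies. This node evaluates the gate once for each copy and outputs the majority of the three results.

Fix an input and a gate. The evaluation from one copy is correct unless one of the following happens:
\begin{itemize}
\item one of the $T$ wires entering the copy flips;
\item one of the at most two predecessors errs, relative to the input that the copy received;
\item one of the at most two wires from these predecessors to the new node flips.
\end{itemize}
So it is wrong with probability at most $(T+4)\varepsilon$. The three evaluations depend on disjoint sets of wires, and are therefore independent. The majority is wrong with probability at most $3(T+4)^2\varepsilon^2=\varepsilon$, which completes the induction.

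A current or former source has in-degree at most $1$ and out-degree at most $3$. Every other node has in-degree at most $6$ and out-degree at most $2$. By induction, a designated node is reachable from the $j$-th source only if its gate is reachable from the $j$-th input of the circuit. The network for the last layer has all the required properties. \qed

\subsection{The Linear Lower Bound for One Item}\label{apx:linear}

For completeness, we derive the $\Omega(\Delta)$ bound of \cite{LPS24} from Lemma~\ref{lem:mixture}. Let $T:=\lfloor4\Delta\rfloor$ and let $b\in\{0,1\}^T$ be uniform. There is one item, and buyer $\ell\in[T]$ bids $2^\ell$ for it when active. She is favored if $b_1=\dots=b_\ell=0$. Given $b$, the buyers are active independently, with probability $1/2$ if favored and $1/(1+e^{4\Delta})\le2^{-T}$ otherwise. This is an MRF of maximum weighted degree at most $\Delta$.

With probability at least $2^{-\ell-2}$, buyer $\ell$ is the last favored buyer and is active. These events are disjoint, so $\Opt\ge T/4$. An online algorithm earns at most $1$ from favored buyers, by the calculation \eqref{eq:martingale} with $z=0^T$. It earns at most $2^{-T}\sum_{\ell\le T}2^\ell\le2$ from the others. The ratio is therefore at least $\max\{1,\lfloor4\Delta\rfloor/12\}$. \qed

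\end{document}
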